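# The Number of Set-ups Needed for Efficient Stochastic Approximation When the Regression May Depend on the Past

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider experiments of the following kind. A point $\theta$ of $\mathbb R^d$ with $\|\theta\|\le V$ is to be estimated. At the $k$th *set-up* the experimenter names a point $X_k$ and a positive integer $n_k$, and receives $n_k$ random vectors. Given the past, these are independent and have a common law, whose mean $f_k$ and variance satisfy

$$\langle f_k,X_k-\theta\rangle\ge m\|X_k-\theta\|^2,\qquad \|f_k\|\le M\|X_k-\theta\|,\qquad E\|Y-f_k\|^2\le\sigma^2. \tag{1}$$

The positive numbers $m,M,\sigma,V$ are known. The law may depend on $X_k$, on $n_k$, on the earlier set-ups and observations, and on chance variables hidden from the experimenter. Its selection is counted as part of the past. A rule for selecting it will be called an *environment*.

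When the law depends on $X_k$ alone, as in Robbins and Monro [12], we say that the regression is *fixed*. Varying regressions were admitted by Burkholder [3] and Dvoretzky [4], and hypotheses conditional on the whole past by Robbins and Siegmund [13]. An example is $f_k=S_k(X_k-\theta)$, where the matrix $S_k$ responds to earlier outputs.

A *procedure*, which may be randomized, uses at most $p$ set-ups and at most $N$ observations whatever values it observes, and then reports a point $\hat\theta$. Its *risk* is the supremum of $E\|\hat\theta-\theta\|^2$ over $\theta$ and the environment. We write

$$\kappa=\frac Mm,\qquad \rho^2=\frac{\sigma^2}{m^2N},\qquad D=d\log(1+\kappa^2),\qquad L=\log\Big(2+\frac{V^2}{\rho^2}\Big).$$

For $d=1$ and $V$ not too large, Dvoretzky [4] obtained the estimate of error

$$B=\frac{V^2\sigma^2}{\sigma^2+m^2V^2N}. \tag{2}$$

This is also the Bayes risk when the regression is known to be $m(x-\theta)$, and $\theta$ and the errors are spherical normal with total variances $V^2$ and $\sigma^2$. Block [2] studied the process

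$$X_{k+1}=X_k-a_k\bar Y_k, \tag{3}$$

where $\bar Y_k$ is the average of the observations at the $k$th set-up. He found that (2) can be kept with a number of set-ups logarithmic in $N$. He also found that replication does not improve on (2), so that its only use is to save set-ups. Conditions (1) are those of his closing remark on Hilbert space.

We ask how many set-ups are needed in $d$ dimensions when any procedure is allowed. Fix $A>1$ and let $p^*$ be the least $p$ for which some procedure has risk at most $AB$. Theorems 1 to 3 show that

$$c_A\min\Big\{\kappa^2,\ \frac{d^2}{\log^2 d}\Big\}\ \le\ p^*\ \le\ C_A\min\{\kappa^2L,\ D^2L^2\}, \tag{4}$$

provided that $d$ exceeds an absolute constant, $V^2\ge C_A\rho^2$, and $N$ is at least the right member of (4). The positive constants depend on $A$ only. Thus, apart from logarithms, the answer is $\min(\kappa^2,d^2)$, whether one tolerates a loss of one per cent or of any fixed factor.

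The procedure which attains $d^2$ uses products of replicates. Theorem 4 shows that averages would not do: with fewer than about $\kappa^2$ set-ups (and not exponentially many in $d$), a procedure which keeps only the $\bar Y_k$ has risk at least of order $\min(V^2,d\rho^2)$. In contrast with the scalar case, replication can therefore improve the accuracy by a factor of order $d$, and this happens even for fixed regressions.

The closest earlier work concerns convex minimization. Cutting plane methods applied to averaged observations need a number of set-ups nearly linear in $d$ and only logarithmic in the upper slope. Under a bound on the variance alone, however, their guarantees require about $d$ times the classical number of observations; see Sidford and Zhang [14] and Marsden, O'Carroll, Sidford and Zhang [10]. The latter authors remove this factor for isotropic noise, and ask whether in general the costs of dimension and of noise simply add. Theorem 2 removes the factor under (1) when about $d^2$ set-ups are available, and recovers the constant in (2). Lower bounds in unrestricted dimension are given in [7] for (1) without noise, and in [15] for smooth convex problems with few rounds of communication.

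Our upper bounds apply in particular to fixed regressions. The lower bound in (4) uses the dependence on the past and on $n_k$. It does not determine $p^*$ for fixed regressions, and it does not settle the question of [10], which concerns a fixed convex function.

Throughout, $\|x\|_S^2=x^TSx$, and $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

**2. The averaged process.** For comparison we first record what Block's recursion [2, Remark 6] gives.

THEOREM 1. *For each $\eta>0$ there is a $C_\eta$ such that, if*

$$(\alpha)\qquad N\ge p\ge C_\eta\kappa^2L,$$

*then the $a_k$ and $n_k$ in* (3) *can be chosen so that*

$$(\beta)\qquad \text{the risk is at most }(1+\eta)B.$$

PROOF. Start at $X_1=0$ with $B_1=V^2$. If $E\|X_k-\theta\|^2\le B_k$ and $n_k=\lceil\nu_k\rceil$, then by (1)

$$E\|X_{k+1}-\theta\|^2\le(1-2a_km+a_k^2M^2)B_k+a_k^2\sigma^2/\nu_k .$$

For the minimizing $a_k$, the reciprocal of the right member is at least $B_k^{-1}+m^2/(M^2B_k+\sigma^2/\nu_k)$. Let $\alpha>0$ be small. As long as $\nu_k\le\alpha\sigma^2/(M^2B_k)$ we may therefore put

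$$\frac1{B_{k+1}}=\frac1{B_k}+\frac{m^2\nu_k}{(1+\alpha)\sigma^2}.$$

Take each $\nu_k$ as large as permitted, cutting the last so that their sum is $(1-\alpha)N$. The final bound is at most $B(1+\alpha)/(1-\alpha)$. Every set-up but the last multiplies $1/B_k$ by $1+\alpha/((1+\alpha)\kappa^2)$, so there are $O(\kappa^2L/\alpha)$ of them. For large $C_\eta$ this number is at most $\alpha p$, and the rounding costs at most $\alpha N$ observations. ∎

**3. A process using products of replicates.**

THEOREM 2. *For each $\eta>0$ there is a $C_\eta$ such that, if*

$$\text{(i)}\qquad N\ge p\ge C_\eta D^2L^2,$$

*then there is a procedure for which*

$$\text{(ii)}\qquad \text{the risk is at most }(1+\eta)B.$$

REMARK 1. We give (3) a matrix gain which is small in the directions where $f_k$ has been large, as in the ellipsoid method [11] and the online Newton step [8]. To build the gain from the products $\bar Y_k\bar Y_k^T$ would slow the process in the directions of the noise as well. We therefore multiply two independent averages from the same set-up, a device familiar in the theory of errors in variables [5]. Inequality (7) and its use in (10) are of the kind found in [9]. The majority rule at the end of the proof is from [11].

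The main step is the following.

LEMMA. *Given $\Lambda\ge1$ and $\eta>0$ there is a $C=C(\Lambda,\eta)$ with this property. Let $z\in\mathbb R^d$, $R>0$, $0<\Theta\le\Lambda$ and $T=\lceil CD^2\rceil$. There is a procedure with at most $T$ set-ups and at most $\Theta\sigma^2/(m^2R^2)+4T$ observations whose result $Z$ always lies within $R$ of $z$ and, if $\|z-\theta\|\le R$, satisfies*

$$E\|Z-\theta\|^2\le R^2\Big(\frac1{1+\Theta}+\eta\Big).$$

PROOF. Choose origin and units so that $z=0$ and $m=R=1$. Let $0<\alpha<1/14$, put $\bar t=1+\Lambda$, and take $K\ge16\bar t^{\,3}/\alpha$. Set

$$h=\frac\Theta T,\qquad \gamma^2=\frac Kh,\qquad b=\frac1{K^2\sqrt h},\qquad \varepsilon=D\sqrt h\le\sqrt{\Lambda/C}.$$

With $\alpha$ and $\Lambda$ fixed, $o(1)$ will denote a quantity which can be made arbitrarily small, uniformly in everything else, by taking first $K$ and then $C$ large. Since $D>\frac12$, we may assume $h\le1$. Both $D/b=K^2\varepsilon$ and $1/b$ are $o(1)$.

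At each set-up take three groups of $\lceil\alpha h\sigma^2\rceil$ observations and a fourth of $\lceil(1-3\alpha)h\sigma^2\rceil$. Call the four averages

$$P_k=f_k+\xi_k^0,\qquad Y_k'=f_k+\xi_k',\qquad Y_k''=f_k+\xi_k'',\qquad Y_k=f_k+\xi_k .$$

Given the past, the four errors are independent with mean zero. The first three have variance at most $1/(\alpha h)$, and the fourth at most $1/((1-3\alpha)h)$.

Starting from $X_1=0$, $t_0=1$, $A_0=I$, put

$$w_k=\min\{1,\ \gamma/\|P_k\|_{A_{k-1}^{-1}}\},\qquad t_k=t_{k-1}+(1-\alpha)hw_k,\qquad c_k=ht_kw_k,$$

$$A_k=t_k^2I+\frac b2\sum_{j\le k}c_j^2\,(Y_j'Y_j''^T+Y_j''Y_j'^T). \tag{5}$$

If $A_k$ is not positive definite, stop and report $X_k$. Otherwise let $X_{k+1}$ be the point of the unit ball nearest, in the norm $\|\cdot\|_{A_k}$, to

$$X_k-c_kA_k^{-1}Y_k. \tag{6}$$

If all $T$ set-ups are completed, report $X_{T+1}$.

Suppose $\|\theta\|\le1$. Write $e_k=X_k-\theta$ and $s_k=\langle f_k,e_k\rangle$. Then

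$$\|e_k\|\le2,\qquad \|f_k\|\le2\kappa,\qquad s_k\ge\|e_k\|^2,\qquad hw_k\le c_k\le\bar thw_k.$$

*The gain matrix.* Put

$$\phi_k=\sqrt b\,c_kf_k,\qquad H_k=I+\sum_{j\le k}\phi_j\phi_j^T,\qquad \bar A_k=H_k+(t_k^2-1)I.$$

We have $\sum\|\phi_j\|^2\le4\Theta\bar t^{\,2}\kappa^2\sqrt h/K^2\le\kappa^2$. Since $\|\phi_j\|^2_{H_j^{-1}}=1-\det H_{j-1}/\det H_j$, it follows that

$$\sum_{j\le k}\|\phi_j\|^2_{H_j^{-1}}\le\log\det H_k\le D. \tag{7}$$

The difference $A_k-\bar A_k$ is the symmetric part of $U_k+W_k$, where

$$U_k=\sum_{j\le k}\phi_j\zeta_j^T,\qquad \zeta_j=\sqrt b\,c_j(\xi_j'+\xi_j''),\qquad W_k=b\sum_{j\le k}c_j^2\,\xi_j'\xi_j''^T .$$

Let $F_k=\|\bar A_k^{-1/2}U_k\|_{HS}$ and $G_k=\|W_k\|_{HS}$. For every $x$,

$$|x^T(A_k-\bar A_k)x|\le F_k\|x\|_{\bar A_k}\|x\|+G_k\|x\|^2. \tag{8}$$

Call the $k$th set-up *sound* if $F_k+G_k\le\alpha$. In that case $A_k\succeq(1-\alpha)\bar A_k$. Put $Q_0=\|\theta\|^2$ and

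$$Q_k=\begin{cases}\|e_{k+1}\|^2_{A_k}&\text{if the set-up is sound,}\\ e_k^TA_ke_k-2c_ks_k&\text{if it is not.}\end{cases}$$

Let $\tau$ be the first $k$ at which the set-up is unsound or $Q_k>K$, and let $\tau=T$ if there is none. The procedure does not stop before $\tau$, and for $k\le\tau$,

$$A_{k-1}\succeq\tfrac12H_{k-1},\qquad \|e_k\|^2_{A_{k-1}}=Q_{k-1}\le K. \tag{9}$$

Given the past and $P_k$, the quantities $c_k$, $\phi_k$ and $\bar A_k$ are determined. The vector $\zeta_k$ then has mean zero and variance at most $2b\bar t^{\,2}h/\alpha\le\sqrt h$. As $\bar A_k\succeq\bar A_{k-1}$, the conditional mean of $F_k^2$ is at most $F_{k-1}^2+\sqrt h\,\|\phi_k\|^2_{H_k^{-1}}$. The increments of $W_k$ have conditional mean zero and mean square at most $\bar t^{\,4}h/(\alpha^2K^4)$. Hence, using (7),

$$EF_\tau^2\le\varepsilon,\qquad EG_\tau^2\le K^{-2}. \tag{10}$$

*The weights.* Fix $k\le\tau$, condition on the past, and write $\|\cdot\|_*$ for $\|\cdot\|_{A_{k-1}^{-1}}$. By (9),

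$$E\|\xi_k^0\|_*^2\le\frac{2\gamma^2}{\alpha K}\le\frac{\gamma^2}8. \tag{11}$$

We claim that

$$\|f_k\|_*\,Ew_k^2\le14\gamma\,Ew_k .$$

This is clear if $r=\|f_k\|_*\le\gamma$. If $r>\gamma$, the event $\|\xi_k^0\|_*>r/2$ has probability at most $\gamma^2/(2r^2)$, and outside it $2\gamma/(3r)\le w_k\le2\gamma/r$. Thus $Ew_k\ge\gamma/(3r)$ and $Ew_k^2\le9\gamma^2/(2r^2)$, which proves the claim.

By (9), $s_k\le\sqrt K\|f_k\|_*$. Since $bh\gamma\sqrt K=1/K$, the claim gives

$$b\,s_k^2\,Ec_k^2\le\frac{14\bar t^{\,2}}K\,s_k\,Ec_k\le\alpha s_k\,Ec_k. \tag{12}$$

Next we count the set-ups with $w_k<1$. At such a set-up, either $\|\xi_k^0\|_*>\gamma/2$ or $w_k\|f_k\|_*\ge\gamma/2$. By (11) the first event has probability at most $8/(\alpha K)$. In the second case (9) gives $\|\phi_k\|^2_{H_{k-1}^{-1}}\ge\sqrt h/(8K)$, so that $\log\det H_k$ increases by at least $\sqrt h/(16K)$. By (7), therefore,

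$$E\big[h\cdot\#\{k\le\tau:w_k<1\}\big]\le\frac{8\Lambda}{\alpha K}+16K\varepsilon=o(1). \tag{13}$$

*The error.* Let $k\le\tau$. Whether the set-up is sound does not depend on the fourth group. If it is sound, projection does not increase the $A_k$-distance from (6) to $\theta$. Averaging over the fourth group, we find in both cases that the conditional mean of $Q_k$ is at most

$$e_k^TA_ke_k-2c_ks_k+\frac2b\|\phi_k\|^2_{H_k^{-1}}+\frac h{1-4\alpha}.$$

Now average over the second and third groups. Since $t_k^2-t_{k-1}^2\le2(1-\alpha)c_k$ and $\|e_k\|^2\le s_k$, the first two terms have mean at most

$$Q_{k-1}-2\alpha c_ks_k+bc_k^2s_k^2 .$$

By (12), the average of this over the first group is at most $Q_{k-1}$. Summing and using (7),

$$EQ_\tau\le1+\frac\Theta{1-4\alpha}+\frac{2D}b .$$

The variable $Q_\tau$ can be negative only at an unsound set-up. There (8) and the inequality $\sqrt b\,c_\tau s_\tau\le\|e_\tau\|_{\bar A_\tau}$ give $Q_\tau\ge-(F_\tau+b^{-1/2})^2-4G_\tau$. By (10), the positive part of $Q_\tau$ therefore satisfies

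$$EQ_\tau^+\le\frac{1+\Theta}{1-4\alpha}+o(1). \tag{14}$$

By (10), (13), (14) and Markov's inequality, the following hold together with probability $1-o(1)$: set-up $\tau$ is sound, $Q_\tau\le K$, and $h\cdot\#\{k\le\tau:w_k<1\}\le\alpha$. On this event $\tau=T$ and $t_T\ge(1-\alpha)(1+\Theta)$, so that

$$\|Z-\theta\|^2\le\frac{Q_\tau^+}{(1-\alpha)^3(1+\Theta)^2}.$$

Off this event $\|Z-\theta\|^2\le4$. Hence

$$E\|Z-\theta\|^2\le\frac1{(1-7\alpha)(1+\Theta)}+o(1),$$

and it remains to choose $\alpha$, $K$ and $C$, in that order. ∎

PROOF OF THEOREM 2. Let $\alpha$ be small, and let $\Lambda\ge1$ be a large number depending only on $\alpha$. Put $R_j=2^{-j}V$, and let $J$ be the least $j\ge0$ with $R_j^2\le\Lambda\rho^2$. Then $J+1=O(L)$. Starting from $z_0=0$, we construct points $z_j$ which are likely to lie within $R_j$ of $\theta$.

For $j<J$, apply the lemma with center $z_j$, radius $R_j$, $\Theta=287$ and accuracy $1/288$, and repeat this

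$$\ell_j=\big\lceil8\log(9\Lambda\,8^{J-j}/\alpha)\big\rceil$$

times. Let $z_{j+1}$ be any result lying within $R_j/3$ of more than half of the results. If there is none, let $z_{j+1}=z_j$.

Suppose $\|z_j-\theta\|\le R_j$. Given all that preceded it, each result is farther than $R_j/6$ from $\theta$ with probability at most $\frac14$. By the Hoeffding-Azuma inequality, more than half of them are within $R_j/6$ of $\theta$, except with probability $e^{-\ell_j/8}$. When they are, $\|z_{j+1}-\theta\|\le R_{j+1}$.

To obtain $\hat\theta$, apply the lemma once more with center $z_J$, radius $R_J$, $\Theta=(1-\alpha)R_J^2/\rho^2$ and accuracy $\alpha/(1+\Lambda)$. Since $R_J^2/(1+R_J^2/\rho^2)\le B$, the event that no stage fails contributes at most $B/(1-\alpha)+\alpha B$ to the mean squared error. If stage $j$ is the first to fail, then $\|\hat\theta-\theta\|\le3R_j$. The failures, which can occur only if $J\ge1$ and hence $\rho^2\le2B$, contribute at most

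$$\sum_{j<J}9R_j^2e^{-\ell_j/8}\le\alpha\rho^2\le2\alpha B.$$

For small $\alpha$ this gives (ii).

The number of set-ups is at most $C'D^2L^2$, with $C'$ depending only on $\alpha$. For large $C_\eta$ it is at most $\alpha p/8$, so the terms $4T$ of the lemma account for at most $\alpha N/2$ observations. Apart from these, the last application uses $(1-\alpha)N$ observations, and the earlier ones use

$$\sum_{j<J}287\,\ell_j\,\frac{N\rho^2}{R_j^2}=O\Big(\frac{N\log(\Lambda/\alpha)}\Lambda\Big).$$

This is at most $\alpha N/2$ if $\Lambda$ is large. ∎

**4. A lower bound for all procedures.**

THEOREM 3. *There are absolute constants $c>0$ and $d_0$ such that, if*

$$\text{(a)}\qquad d\ge d_0,\qquad p\le\min\{d^2,\ c\kappa^2\},$$

*then every procedure has risk at least*

$$\text{(b)}\qquad c\,\min\Big\{V^2,\ \frac{\sigma^2}{m^2N}\cdot\frac d{\sqrt p\,\log d}\Big\}.$$

REMARK 2. Since $B\le\rho^2$, this gives the left side of (4).

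The environment will let out information about most coordinates of $\theta$ in small installments, keeping the posterior mean of the coordinate in use always a little away from the experimenter's setting. This resembles the position of the market maker facing informed traders in [6]. The regression points toward the posterior mean instead of toward $\theta$, and the discrepancy is made good by a small component in a few other coordinates. That component is seen only on rare occasions, as in [1]. One sighting says nothing about those few coordinates of $\theta$. After a sighting the environment changes course, which is why it must see the past.

PROOF. Put $R^2=c_1\min\{V^2,\ \rho^2d/(\sqrt p\log d)\}$, where $c_1\le\frac12$ is a small absolute constant. Choose units so that $m=R=1$. The permitted variance becomes

$$s^2\ge\frac{N\sqrt p\,\log d}{c_1d}. \tag{15}$$

By (a) we may assume $\kappa\ge10^4\sqrt p$. Let

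$$l=\lceil8\log(16(p+1))\rceil,\qquad q=\min\{\lfloor d/2\rfloor,\ 2048p\}.$$

For large $d_0$ we have $l\le d/2$, $l=O(\log d)$ and $q\ge16$.

Write a point as $x=(u,\,y/\sqrt q,\,\cdot\,)$ with $u\in\mathbb R^l$ and $y\in\mathbb R^q$. Let $g_i$ be the vector of length $\sqrt q$ such that $\langle g_i,x\rangle=y_i$. Take

$$\theta=(u^*,\ \beta/\sqrt q,\ 0),\qquad u^*=\omega/\sqrt l,$$

where $\omega$ and $\beta$ consist of independent fair signs. Thus $\|\theta\|=\sqrt2$. As we shall bound an average risk, we may suppose the procedure nonrandomized.

Call $x$ *close* if the signs of $u$ differ from $\omega$ in fewer than $l/4$ places, zero being counted as positive. A point independent of $\omega$ is close with probability at most $e^{-l/8}$. If $x$ is not close, then

$$\|u-u^*\|_1\ge\sqrt l/4,\qquad \|x-\theta\|\ge\tfrac12. \tag{16}$$

*The environment.* It opens the indices $1,\dots,q$ in order, as they are needed, and attaches a number $z_i\in[-1,1]$ to each opened index. At most one index is *active* at a time. For a set-up at $x$ with $n$ observations put

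$$\delta^2=\frac q{2048}\Big(\frac nN+\frac1p\Big).$$

The sum of $\delta^2$ over all set-ups is at most $q/1024$.

If $x$ is close, or if a new index is needed and none is left, the environment returns $x-\theta$ without noise from then on. Otherwise it acts as follows.

(A) If $\|x\|\ge2$, it returns $2x$ without noise.

(B) If $\|x\|<2$ and $\delta>\frac14$, it opens new indices one at a time, setting $z_i=\beta_i$, until it finds one with $|y_i-z_i|\ge1$. For that index it returns $12\operatorname{sgn}(y_i-z_i)\,g_i$ without noise. These indices are not used again.

(C) If $\|x\|<2$ and $\delta\le\frac14$, let $i$ be the active index. If there is none, a new one is opened and made active, with $z_i=0$. If $|y_i-z_i|<\delta$, then $z_i$ is replaced by $z_i\pm2\delta$ with probabilities

$$\frac{1+\beta_i(z_i\pm2\delta)}{2(1+\beta_iz_i)}. \tag{17}$$

In either event we now have $|y_i-z_i|\ge\delta$. Put

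$$\lambda=\frac{12\operatorname{sgn}(y_i-z_i)}\delta,\qquad v=\lambda(\beta_i-z_i)\frac{\operatorname{sgn}(u-u^*)}{\|u-u^*\|_1},\qquad H=8|\lambda|\sqrt l,\qquad \pi=\frac{H^2}{s^2}.$$

Here the sign is taken coordinatewise, and $v$ is regarded as a vector in the first $l$ coordinates. By (16), $l|v_j|\le H$. Each observation equals $\lambda g_i$ with probability $1-\pi$. For each $j\le l$ and each sign, it equals $\lambda g_i$ plus $\pm H/\pi$ in the $j$th coordinate with probability

$$\frac\pi{2l}\Big(1\pm\frac{lv_j}H\Big). \tag{18}$$

An observation of the second kind will be called a *sighting*. After the set-up, the index $i$ is retired for good if there has been a sighting or if $|z_i|>\frac12$.

*Verification of* (1). Before a step we have $|z_i|\le\frac12$, so the numbers (17) are probabilities. Case (C) can occur only if $q=\lfloor d/2\rfloor$, since otherwise $\delta\ge1$. Then $q\ge d/3$, and (15) gives, for small $c_1$,

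$$n\pi=\frac{9216\,ln}{\delta^2s^2}\le\frac{9216\cdot2048\;lN}{qs^2}\le\frac1{100\sqrt p}. \tag{19}$$

In particular $\pi\le1$. The observations in (C) have mean $f=\lambda g_i+v$ and variance at most $H^2/\pi=s^2$. Moreover

$$\langle f,x-\theta\rangle=\lambda(y_i-\beta_i)+\lambda(\beta_i-z_i)=\lambda(y_i-z_i)\ge12,\qquad \|f\|\le9|\lambda|\sqrt q<5000\sqrt p .$$

In (B) also $\langle f,x-\theta\rangle\ge12$ and $\|f\|<5000\sqrt p$. In both cases $\frac14\le\|x-\theta\|^2<12$, so (1) holds. In (A) we have $\langle2x,x-\theta\rangle>\|x-\theta\|^2$ and $\|2x\|<7\|x-\theta\|$.

*A comparison experiment.* The *record* will consist of the set-ups, the observations and the successive values of the $z_i$. Let $P_0$ be the law of the record obtained by following (A), (B), (C) with these changes. Closeness is ignored. The values $z_i$ in (B) and the directions of the steps (17) are fair signs. The probabilities (18) are all $\pi/(2l)$. The experiment is abandoned if the indices run out. Then $P_0$ does not involve $\theta$.

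Call a record *regular* if the indices do not run out and no set-up has two sightings. By (19), a set-up with two sightings occurs with $P_0$-probability at most $10^{-4}$.

We next bound the expected number of indices opened under $P_0$. Each set-up of type (B) opens on the average at most $2\le32\delta^2$. Each step in (C) increases the expectation of $\sum z_i^2$, taken over the indices opened in (C), by $4\delta^2$. So the expected number retired with $|z_i|>\frac12$ is at most $16$ times the expected sum of $\delta^2$ over set-ups of type (C). By (19), the expected number retired by sightings is at most $\sqrt p/100\le3q/100$ when (C) can occur. Allowing for the active index, the total is at most

$$1+\frac q{32}+\frac{3q}{100}\le\frac q8 .$$

Consequently

$$P_0(\text{regular})\ge\tfrac78-10^{-4}. \tag{20}$$

Now fix $\omega$ and a regular record in which no design point is close. The ratio of its probability, given $(\omega,\beta)$, to its $P_0$-probability is a product with one factor for each opened index. Let $z_i$ now denote the final value.

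For an index without a sighting the factor is $1+\beta_iz_i$. This is immediate in (B), and in (C) it follows because the ratios from (17) telescope. An index with a sighting has exactly one, and $z_i$ does not move afterwards. By (18) its factor is

$$(1+\beta_iz_i)\big(1+(\beta_i-z_i)\chi_i\big),$$

where $\chi_i$ depends on $\omega$ and the record but not on $\beta$. For a fair sign $\beta_i$,

$$E(1+\beta_iz_i)=1,\qquad E\big[(1+\beta_iz_i)(\beta_i-z_i)\big]=0 .$$

Hence the average of the product over $\beta$ is $1$. That is, given $\omega$ alone, such a record has exactly its $P_0$-probability.

Under $P_0$ the design points and $\hat\theta$ are independent of $\omega$. By (20), the true probability that the record is regular and that none of these points is close is therefore at least

$$\tfrac78-10^{-4}-(p+1)e^{-l/8}\ge\tfrac34 .$$

By (16), the mean squared error in the original units is at least $3R^2/16$. ∎

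REMARK 3. For a nonrandomized procedure, the dependence on the past can be transferred to arbitrarily small errors in setting the levels. Fix $\theta$ and the environment's own chance variables so that the last event of the proof keeps probability at least $\frac34$. Only finitely many histories are then possible, and in (A), (B), (C) the two inequalities of (1) concerning $f_k$ are strict. Assign to each history leading to one of these cases a different point, as near as we please to the point named. Give the observations there the law prescribed above, and use $m(x-\theta)$ without noise elsewhere. Thus (b) holds for a fixed regression if the level actually realized may differ from the level named by an arbitrarily small amount depending on the past.

**5. Procedures which keep only the averages.** Here the procedure is required to use the observations of each set-up only through $\bar Y_k$, as (3) does. It is otherwise arbitrary.

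THEOREM 4. *There are absolute constants $c>0$ and $d_0$ such that, if*

$$\text{(I)}\qquad d\ge d_0,\qquad p\le\min\{c\kappa^2,\ e^{cd}\},$$

*then every such procedure has risk at least*

$$\text{(II)}\qquad c\,\min\Big\{V^2,\ \frac{d\,\sigma^2}{m^2N}\Big\}.$$

*If all $n_k$ equal a given number and the procedure never names the same point twice, then* (II) *holds with the supremum restricted to fixed measurable regressions.*

PROOF. Put $R^2=\min\{V^2,d\rho^2/64\}$ and choose units so that $m=R=1$. The variance $s^2=64N/d$ is then permitted. By (I) we may assume $\kappa\ge33\sqrt p$ and $p+1\le e^{d/16}$. Let $\theta=\omega/\sqrt d$, where $\omega$ consists of independent fair signs, and define closeness as in Section 4 with $l=d$.

For a set-up at $x$ with $n$ observations, let $e=x-\theta$, let $u$ be a unit vector along $e$, and put $v=s^2/(n+N/p)$. With a fresh standard normal vector $Z$ and independent standard normal numbers $\zeta_i$, let

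$$f=e+\sqrt v\,(I-uu^T)Z,\qquad Y^{(i)}=f+\sqrt{nv}\,\zeta_iu. \tag{21}$$

Given $Z$, the variance is $nv\le s^2$, and $\langle f,e\rangle=\|e\|^2$. Suppose $x$ is not close and $\|Z\|\le2\sqrt d$. Since $vd\le64p$ and $\|e\|\ge\frac12$, we then have $\|f\|\le(1+32\sqrt p)\|e\|$, so (1) holds. The environment uses (21) in this case and returns $e$ without noise otherwise.

Compare this with the ideal experiment in which (21) is always used. There $\bar Y_k$ is normal with mean $X_k-\theta$ and covariance $v_kI$, and $\sum1/v_k\le2N/s^2=d/32$. Let $P$ be the joint law of $\omega$ and the ideal experiment, as seen by the procedure. Let $P_0$ be the corresponding law when the means are $X_k$. By the chain rule, the relative entropy of $P$ with respect to $P_0$ is at most $d/64$.

Let $\mathcal E$ be the event that $\hat\theta$ or some design point is close. Then $P_0(\mathcal E)\le(p+1)e^{-d/8}\le e^{-d/16}$, and Fano's inequality gives

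$$P(\mathcal E)\le\frac{d/64+\log2}{d/16}.$$

The probability that some $\|Z\|$ exceeds $2\sqrt d$ is at most $pe^{-d/2}$. For large $d_0$ these two probabilities add to less than $\frac13$. Outside the two events, the real and ideal experiments coincide and $\|\hat\theta-\theta\|\ge\frac12$. This proves (II).

For the last assertion, $v$ is now constant. Divide $\mathbb R^d$ into small cubes and draw one $Z$ for each cube in advance. For each value of these vectors the regression is fixed. The coupling with the ideal experiment remains valid until a cube is visited twice. The design points of the ideal experiment are distinct, so this has probability less than $\frac16$ if the cubes are small enough. The mean squared error, averaged over $\theta$ and the $Z$'s, is thus at least $R^2/8$. ∎

REMARK 4. Take, for example, $d$ large, $\kappa=d^2$, $N=p=d^3$ and $V^2=d\rho^2$, and admit only fixed regressions. By Theorem 4, every procedure which takes single observations at distinct points has risk at least $cd\,\sigma^2/(m^2N)$. By Theorem 2, a procedure with replicates has risk at most $(1+\eta)\sigma^2/(m^2N)$. The regressions used in this comparison are discontinuous, which (1) permits.

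REMARK 5. We have not matched the logarithms in (4), and we do not claim that (b) is the exact order of the risk when $p$ is well below $d^2$. Theorem 3 also uses the convention, as in [2], that $n_k$ is named before the observations of that set-up are seen.
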